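# Doubly Exponential Accuracy, but No Exact Convergence, for Private Convex Interpolation under the PL Condition with an Untrusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed empirical risk minimization with record-level $(\varepsilon,\delta)$-differential privacy against an untrusted server. The losses are smooth and convex, they share a minimizer, and their average satisfies the Polyak–Łojasiewicz (PL) condition. We show that $T$ iterations of linear convergence with geometrically diminishing noise need only $m=O(\log^{3/2}T)$ records per client when the other parameters are fixed. The dependence on the dimension and the condition number is polynomial. The error is thus doubly exponentially small in a power of $m$, whereas concentrated differential privacy allows only a single exponential. The method solves local convex programs and is not a gradient method.

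Conversely, take two clients in dimension three, a fixed $\varepsilon\le1$ and $\delta\le10^{-16}m^{-6}$. Then every protocol has worst-case error at least $\exp(-\exp(O(m)))$, however many rounds it uses. In particular, exact convergence is impossible in this setting for every $m$.

## 1 Introduction

In federated learning, $n$ clients with $m$ records each train a common model by solving

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m f_{ij}(x)\Big\}.$$

Here $f_{ij}$ is the loss on record $j$ of client $i$. If the server is not trusted, everything a client sends must satisfy **Differential Privacy (DP)** (Dwork et al., 2006). The usual method adds noise of constant variance, and the iterates stall near the optimum.

The manuscript *Diminishing Noise Maintains Differential Privacy and Enhances Convergence*, cited below as [DN], proposes to shrink the noise together with the messages. It claims linear convergence to the exact optimum at a fixed privacy budget. This cannot hold in general: for the losses $\frac12(x-a_{ij})^2$ with $a_{ij}\in\{0,1\}$, the exact optimum distinguishes adjacent datasets.

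That obstruction disappears under **interpolation**, when all losses share a minimizer. The question behind [DN] then becomes a quantitative one:

> For how many iterations can a fixed privacy budget sustain linear convergence?

Gaussian composition suggests about $m^2$ iterations. For smooth convex interpolating problems under the PL condition, we prove that exponentially many in a power of $m$ are possible. We also prove that, with two clients and polynomially small $\delta$, no protocol can sustain more than $e^{O(m)}$ on every such problem.

## 2 Related Work and Contribution

**Differential Privacy**

Without interpolation, the optimal private error is polynomial in the sample size, both for strongly convex losses (Bassily et al., 2014) and under the PL condition (Menart et al., 2024).

The closest earlier work is by Asi et al. (2022). They study population risk under convexity, interpolation and quadratic growth, with a trusted curator. They shrink the domain and the noise geometrically, and the privacy term of their sample complexity is logarithmic in the inverse error. We use the same localization for empirical risk and obtain a power of a double logarithm, without a curator.

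Kaplan et al. (2024) solve linear equations privately and exactly, apart from a few violated constraints. They also use a private ellipsoid method. Their bounds for linear inequalities are polynomial in the number of bits of precision.

Separations between central and two-party DP were proved by McGregor et al. (2010) and Chen et al. (2021). Joseph et al. (2020) used pointer chasing for local DP. Cohen et al. (2024) proved an $\Omega(\log T)$ bound for privately monitoring a counter whose input arrives online. We adapt their interval-splitting argument. Our clients know all their data in advance, so the online behavior must be proved as part of the lower bound.

**Compression**

`EF21` (Richtárik et al., 2021), on which [DN] is built, compresses the difference between a vector and its current estimate. We repeat this step several times per message, as Huang et al. (2022) do. As in the second algorithm of [DN], noise is added before compression.

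**Our Contribution**

1. **Linear convergence at polylogarithmic privacy cost (Theorem 1).** Under interpolation and the PL condition, with convex solution sets for the individual records, $O(\log^{3/2}T)$ records per client support $T$ iterations. The new observation is that the normal directions of these sets can only shrink as the method zooms in. While they do not shrink much, a client can compute a message of almost zero sensitivity.

2. **A doubly exponential lower bound (Theorem 2).** It applies to all interactive two-client protocols with polynomially small $\delta$. It rules out exact convergence on problems that a trusted server can solve exactly.

## 3 Preliminaries and Definitions

**Notation.** $B$ is the closed Euclidean unit ball, $h_K(w)=\sup_{y\in K}\langle w,y\rangle$ is the support function of $K$, and $P_K$ is the projection onto $K$. We write $S_{ij}=\arg\min f_{ij}$, $S=\arg\min f$ and $f_*=\min f$. Throughout, $d\ge2$ and $\varepsilon,\delta\in(0,1]$.

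**Definition 1** (Admissible loss). *A loss is admissible if its gradient is $L$-Lipschitz and its set of minimizers is nonempty and convex.*

Every convex $L$-smooth loss that attains its minimum is admissible.

**Definition 2** (Regular instance). *A dataset of admissible losses is regular if $\bigcap_{i,j}S_{ij}\neq\emptyset$ and $f(x)-f_*\le\frac1{2\mu}\|\nabla f(x)\|^2$ for all $x$. We put $\kappa=L/\mu\ge1$.*

**Definition 3** (Private protocol). *Clients use independent private randomness and communicate only through the server. The transcript $\Pi$ consists of all messages and the output. A protocol is $(\varepsilon,\delta)$-DP if*
$$\mathbb P_D\{\Pi\in E\}\le e^\varepsilon\,\mathbb P_{D'}\{\Pi\in E\}+\delta$$
*for all events $E$ and all datasets $D,D'$ of admissible losses that differ in one record.*

Privacy is information-theoretic and must hold on irregular datasets too. Accuracy is required only on regular ones.

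**Definition 4** (Biased compressor). *A map $\mathcal C$ is a biased compressor with parameter $\alpha\in(0,1]$ if $\|\mathcal C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.*

**Lemma 1** (Error bound). *On a regular instance, $S=\bigcap S_{ij}$, and for $k\in\{1,2\}$,*
$$\operatorname{dist}^k(x,S)\le\frac{\kappa}{nm}\sum_{i,j}\operatorname{dist}^k(x,S_{ij}).$$

*Proof.* The first claim follows from interpolation. The PL condition implies $f(x)-f_*\ge\frac\mu2\operatorname{dist}^2(x,S)$ (Karimi et al., 2016). Smoothness gives $f_{ij}(x)-\min f_{ij}\le\frac L2\operatorname{dist}^2(x,S_{ij})$. This proves the case $k=2$. The case $k=1$ follows because $\operatorname{dist}(x,S_{ij})\le\operatorname{dist}(x,S)$. ∎

Two standard arguments put our results in context.

*Concentrated DP allows only a single exponential.* Under $\rho$-zCDP, the accounting used in [DN], the outputs on any two datasets have KL divergence at most $(nm)^2\rho$ (Bun & Steinke, 2016). Let all losses equal $\frac12\|x-a\|^2$, with $a$ on a grid in a unit segment. Fano's inequality forces error at least $\exp(-O(1+n^2m^2\rho))$.

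*A trusted server can be exact.* By Lemma 1, every $x\notin S$ lies outside at least $nm/\kappa$ of the sets $S_{ij}$. Hence the points that lie outside fewer than $nm/(2\kappa)$ of them form exactly $S$, even after fewer than $nm/(2\kappa)$ records are replaced. The distance-to-instability mechanism (Thakurta & Smith, 2013) therefore outputs a point of $S$ with probability $1-p$ once $nm\gtrsim\kappa\log(2/(\delta p))/\varepsilon$.

## 4 Main Part

### 4.1 Linear Convergence at Polylogarithmic Privacy Cost

Fix a horizon $T$, a failure probability $p$ and a public bound $\Delta_0\ge f(x^0)-f_*$. With a large absolute constant $C_0$, set

$$\ell=\Big\lceil C_0\log\frac{2Tnd\kappa}{\varepsilon\delta p}\Big\rceil,\quad \theta=4^{-\ell},\quad \eta=\frac1{320\kappa},\quad c=\frac1{8d},\quad \Lambda=\frac{6d}\eta,\quad U=24d^2\ell,$$

$$\beta=4d\ell,\qquad \sigma=\frac{\eta}{12\sqrt{d\ell}},\qquad \lambda=\Big\lfloor\frac{mc}{2\Lambda\sqrt d}\Big\rfloor^{-1},\qquad r_t=10\sqrt{2\Delta_0/\mu}\;4^{-t}.$$

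Each client keeps a public ellipsoid $u+AB$ and a public symmetric convex body $W\subseteq B\cap\Lambda AB$. We omit the client index and write $|v|=\|A^\top v\|_\infty$.

At iteration $t$ the client rescales its solution sets to $K_j=(S_{ij}-x^t)/r_t$. If $K_j$ misses $B$, it is replaced by $\mathbb R^d$ for that iteration. Define

$$N_j=\{w\in W:h_{K_j}(w)\le1\},\qquad N=\frac1m\sum_jN_j+\theta B,\qquad \phi=\frac1c\,h_{A^{-1}(N-u)},$$

$$g_j(z)=\max_{w\in W}\big[\langle w,z\rangle-h_{K_j}(w)\big],\qquad g=\frac1m\sum_jg_j.$$

The function $g_j$ is the distance to $K_j$ with its slopes clipped to $W$. The set $N$ collects the average slopes visible at the current scale, and the ellipsoid will approximate it.

**Definition 5** (Witness). *For $a\in[0,1]$, a point $z\in B$ is an $a$-witness if $g(z)\le(2-a)\eta$ and*
$$g(y)\ge g(z)+\langle u,y-z\rangle+ac\,|y-z|-3\theta\qquad\text{for all }y\in B.\tag{1}$$
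*Let $q$ be the largest $a\in\{0,\lambda,2\lambda,\dots,1\}$ that has a witness. Let $\bar z$ be a $q$-witness chosen by a fixed rule. If there is no witness, put $q=0$ and $\bar z=0$.*

The operation $\mathrm{Test}(a)$ *fails* with probability $1/(1+e^{\beta a})$ and *passes* otherwise. Its outcome is public.

---

**Algorithm 1** `DP-Zoom`

Each client starts with $u=0$, $A=2I$ and $W=B$. For $t=0,\dots,T-1$:

1. The server broadcasts $x^t$.
2. **Cuts.** Each client runs $\mathrm{Test}(\min_F\phi-3/2)$ on the $2d$ facets $F$ of $[-1,1]^d$ in turn, until all pass. After a failure on $F$, it publishes a point $\xi\in F$ drawn with density proportional to $e^{-\beta\phi}$. With $\nu=\xi/\|\xi\|$, it updates, in this order,
$$u\leftarrow u-\frac{A\nu}{2d+2},\qquad A\leftarrow A\Big(\tfrac{2d+1}{2d+2}\,\nu\nu^\top+\sqrt{\tfrac{d^2-1/4}{d^2-1}}\,(I-\nu\nu^\top)\Big),\qquad W\leftarrow W\cap\Lambda AB,$$
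and restarts this step.
3. **Report.** Each client that is not paused runs $\mathrm{Test}(q-1/2)$. After a failure it pauses this step for the next $\ell-1$ iterations. After a pass it forms $v=A^\top\bar z+\mathcal N(0,\sigma^2I)$. Starting from $\hat v=0$, it transmits $\lceil\frac2\alpha\log(68d^{3/2}/\eta)\rceil$ updates $\hat v\leftarrow\hat v+\mathcal C(v-\hat v)$.
4. **Aggregation.** For a reporting client $i$, let $Q_i=\{y\in B:\|A_i^\top y-\hat v_i\|\le\eta\}$ and $\psi_i=\operatorname{dist}(\cdot,Q_i)$. If there is no report or $Q_i$ is empty, let $\psi_i\equiv2$. The server finds a minimizer $\hat z$ of $\psi=\frac1n\sum_i\psi_i$ over $\frac12B$.
5. **Fallback.** If $\psi(\hat z)>\eta$, the server resets $\hat z=0$ and repeats the following $\lceil5\kappa\rceil$ times. Each client sends $\frac1m\sum_j(\hat z-P_{K_j}\hat z)+\mathcal N(0,\sigma^2I)$, and the server subtracts the average answer from $\hat z$.
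6. The server sets $x^{t+1}=x^t+r_t\hat z$.

**Stopping rule.** A client stops for good at its $3U$-th failed test. It also stops if asked to join more than $7U\ell/\eta$ fallbacks, or if queried at a point outside $B$. Missing fallback answers count as zero.

---

In the original coordinates the noise has scale $\sigma r_t$, so it diminishes geometrically.

Several components are known. The tests follow the sparse vector and target-charging techniques (Dwork et al., 2009; Cohen & Lyu, 2023). Step 2 combines the exponential mechanism (McSherry & Talwar, 2007) with shallow cuts (Grötschel et al., 1988), in the spirit of private preconditioning (Kamath et al., 2019). Step 3 is a form of propose-test-release (Dwork & Lei, 2009). The clipping is a Lipschitz extension, as in Asi et al. (2022).

**Theorem 1.** *There is an absolute constant $C$ such that the following holds whenever*
$$m\ge C\,\kappa^2d^{9/2}\,\ell^{3/2}\,\frac{\sqrt{\log(2/\delta)}}{\varepsilon}.\tag{2}$$
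*Algorithm 1 is $(\varepsilon,\delta)$-DP for each client, even if the server and the other clients deviate from it. On every regular instance with $f(x^0)-f_*\le\Delta_0$, with probability at least $1-p$,*
$$f(x^t)-f_*\le\kappa\Delta_0\,16^{-t}\qquad\text{for all }t\le T.$$
*Besides announcing failed tests, each client sends $O(\alpha^{-1}\log(d\kappa))$ compressed vectors per iteration and $O(\kappa^2d^2\ell^2)$ uncompressed vectors in total.*

The proof has three parts. First, $N$ shrinks over time and always contains $\theta B$, so there are at most $U$ cuts. Second, if no cut occurs during the next $\ell$ iterations, then the future iterate $x^{t+\ell}$ is already a witness now. Third, witnesses on adjacent datasets nearly coincide in the norm $|\cdot|$. The reports therefore have sensitivity proportional to $\theta$, which is far below their noise.

**Corollary 1.** *For fixed $n,d,\kappa,\Delta_0,\varepsilon,\delta,p$, regular instances can be solved to error $\mathcal E$ with $O\big((\log\log(1/\mathcal E))^{3/2}\big)$ records per client.*

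The algorithm needs access to the sets $S_{ij}$. For fixed $a$, condition (1) amounts to the $2d$ convex constraints
$$g(z)-\langle w,z\rangle\le\min_{y\in B}\,[g(y)-\langle w,y\rangle]+3\theta,\qquad w=u\pm ac\,Ae_k,$$
where $e_k$ are the basis vectors. An iteration thus consists of polynomially many convex programs and log-concave samples. We treat these as exact and do not analyze finite precision. The power of $d$ in (2) is large, so the gain over Gaussian composition appears only at very high accuracy.

### 4.2 The Limit of Diminishing Noise

**Theorem 2.** *Let $n=2$, $d=3$, $\varepsilon\le1$ and $\delta\le10^{-16}m^{-6}$. There is a finite family of regular instances with convex losses, $L=1$, $\mu=1/1800$ and $f(0)-f_*\le1$, with the following property. For every $(\varepsilon,\delta)$-DP protocol with finitely many rounds, the output $\hat x$ satisfies*
$$f(\hat x)-f_*\ge(2m)^{-\exp(C(1+m\varepsilon))}$$
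*with probability greater than $1/3$ on some instance of the family. Here $C$ is an absolute constant.*

The bound does not depend on the number of rounds. Since the family is finite, no infinite protocol with this total privacy budget converges in probability to the optimum on all its instances.

**Corollary 2.** *Fix $\varepsilon\le1$ and let $\delta=10^{-16}m^{-6}$. Let $\mathcal E(m)$ be the infimum of the errors attainable with probability $2/3$ on all regular instances with the parameters of Theorem 2. Then*
$$\Omega\big((m^2/\log m)^{1/3}\big)\le\log\log\frac1{\mathcal E(m)}\le O(m).$$

The optimal error is therefore doubly exponential. We do not determine the inner exponent, which lies between $2/3$ and $1$.

## A DP Statements

This appendix allows arbitrary admissible data and an arbitrary server. By (2), $\lambda\le1/8$ and $\lambda=O(\kappa d^{5/2}/m)$.

**Lemma 2** (Sensitivity). *Fix the public history and replace one record of a client. Then $\phi$ changes by at most $\lambda/2$ on $[-1,1]^d$, and $q$ changes by at most $\lambda$. If $q\ge1/4$ before the replacement, then $A^\top\bar z$ changes by at most $192d^{3/2}\theta$ in Euclidean norm.*

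*Proof.* Since $0\in N_j\subseteq\Lambda AB$, we have $0\le h_{A^{-1}N_j}\le\Lambda\sqrt d$ on the cube. So $\phi$ changes by at most $\Lambda\sqrt d/(mc)\le\lambda/2$.

Next, $|g_j(y)-g_j(z)|\le h_W(y-z)\le\Lambda\sqrt d\,|y-z|$, and $0\le g_j\le\operatorname{dist}(\cdot,K_j)\le2$ on $B$. The replacement therefore changes $g(y)-g(z)$ by at most $\lambda c|y-z|$, and $g(z)$ by at most $2/m\le\lambda\eta$. For $a\ge\lambda$, an $a$-witness for one dataset is thus an $(a-\lambda)$-witness for the other. This proves the claim about $q$.

If $z$ is an $a$-witness and $z'$ is an $a'$-witness for the same dataset, adding the two instances of (1) gives
$$(a+a')\,c\,|z-z'|\le6\theta.\tag{3}$$
When $q\ge1/4$, the witness chosen after the replacement is a $0$-witness for the original dataset, because $q-2\lambda\ge0$. Apply (3) and $\|A^\top v\|\le\sqrt d\,|v|$. ∎

**Lemma 3** (Privacy). *Under (2), Algorithm 1 is $(\varepsilon,\delta)$-DP.*

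*Proof.* Fix adjacent datasets $D,D'$ of one client, and treat all other parties as an adaptive environment. By post-processing, we may assume that step 3 publishes $v$ itself. Put
$$\varepsilon_0=\beta\lambda,\qquad\rho=\frac{\varepsilon^2}{4\log(2/\delta)},\qquad s=\frac{\varepsilon}{2\rho}\ge1.$$
For large enough $C_0$ and $C$,
$$12U\varepsilon_0^2+T\Big(\frac{192d^{3/2}\theta}{\sigma}\Big)^2+\frac{42\kappa U\ell}{\eta}\Big(\frac4{m\sigma}\Big)^2\le\rho.\tag{4}$$
Indeed, the three terms are $O(\kappa^2d^9\ell^3/m^2)$, $O(T\kappa^2d^4\ell\,16^{-\ell})$ and $O(\kappa^4d^3\ell^3/m^2)$. Since $s^2\rho=\log(2/\delta)\le\ell$, inequality (4) also gives $s\varepsilon_0\le1/4$.

Call a pass in step 3 *bad* if $q<1/4$ on $D$. Under $D$, a bad pass occurs with probability at most $Te^{-\beta/4}\le\delta/2$.

For each operation, let $Z$ be the log-likelihood ratio of its outcome under $D$ and $D'$, given the history. Expectations are under $D$. As long as no bad pass has occurred, we assign a charge $\chi$ to each operation such that $\mathbb E\,e^{sZ-s^2\chi}\le1$.

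*Tests.* Let $\pi$ be the failure probability under $D$ and $Y$ the indicator of failure. Let $b$ be $\beta$ times the increase of the test's argument from $D$ to $D'$, so $|b|\le\varepsilon_0$. Then $Z=bY+\log(1-\pi+\pi e^{-b})$. Take $\chi=3\varepsilon_0^2Y$ and put $x=sb\in[-\frac14,\frac14]$. We get
$$\mathbb E\,e^{sZ-s^2\chi}\le\exp\Big(\pi\big[s(e^{-b}-1)+e^{x-3x^2}-1\big]\Big)\le1,$$
because $s(e^{-b}-1)\le-x+x^2$ and $e^{x-3x^2}\le1+x-x^2$.

*Draws of $\xi$.* By Lemma 2 each draw is $\varepsilon_0$-DP. Hence $\mathbb Ee^{sZ}\le e^{s(s+1)\varepsilon_0^2/2}$ (Bun & Steinke, 2016), and $\chi=\varepsilon_0^2$ suffices.

*Gaussian messages.* If the two means are at distance at most $\Delta$, then $\mathbb Ee^{sZ}\le e^{s(s+1)\Delta^2/(2\sigma^2)}$, and $\chi=\Delta^2/\sigma^2$ suffices. For reports, $\Delta=192d^{3/2}\theta$ by Lemma 2. For fallback answers, $\Delta=4/m$.

By the stopping rule and (4), the charges sum to at most $\rho$. The running product of the factors $e^{sZ-s^2\chi}$, set to zero at a bad pass, is a supermartingale. Markov's inequality gives
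$$\mathbb P_D\Big\{\text{no bad pass and }\sum Z>\varepsilon\Big\}\le e^{s^2\rho-s\varepsilon}=\delta/2.$$
Outside an event of probability $\delta$ under $D$, the likelihood ratio of the transcript is thus at most $e^\varepsilon$. ∎

## B Descent Lemma

In Appendices B and C the instance is regular. We first analyze the algorithm without its stopping rule. An operation is called *accurate* in the following cases:

- A test is accurate unless it fails on an argument $\ge1/4$ or passes on an argument $\le-1/4$.
- A draw is accurate if $\phi(\xi)\le\min_F\phi+2$.
- A Gaussian noise vector is accurate if its norm is at most $\eta/4$.

Lemmas 4–7 assume that all operations up to the time in question are accurate.

Iteration $t$ is *on track* if $\operatorname{dist}(x^k,S)\le r_k/10$ for all $k\le t$ and all earlier updates had $\|\hat z\|\le1/2$. In that case no $K_j$ is replaced by $\mathbb R^d$. Iteration $0$ is on track, because $\frac\mu2\operatorname{dist}^2(x^0,S)\le\Delta_0$.

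**Lemma 4** (Ellipsoid). *While the iterations are on track, $N\subseteq u+AB$, and each client makes at most $U$ cuts. At the end of step 2,*
$$h_N(v)\ge\langle u,v\rangle+c|v|\qquad\text{for all }v.\tag{5}$$

*Proof.* We first show that $N$ never grows. The body $W$ only shrinks. Moreover, with superscripts denoting the iteration, $K_j^t=\hat z+\frac14K_j^{t+1}$. So $w\in B$ and $h_{K_j^{t+1}}(w)\le1$ imply $h_{K_j^t}(w)\le3/4$.

Initially $N\subseteq2B$. At a cut, $\min_F\phi<2$, so $\phi(\xi)\le4$. Since $\|\xi\|\ge1$ and $4c=1/(2d)$,
$$A^{-1}(N-u)\subseteq\{y\in B:\langle y,\nu\rangle\le1/(2d)\}.$$
In these coordinates the new ellipsoid contains the right-hand side. To check this, note that on the unit sphere its defining quadratic is a convex function of $\langle y,\nu\rangle$. This function equals $1$ at $-1$ and at $1/(2d)$.

The cut multiplies the volume by
$$\Big(1-\frac1{2d+2}\Big)\Big(1+\frac{3/4}{d^2-1}\Big)^{(d-1)/2}\le e^{-1/(8d+8)}.$$
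Since $\theta B\subseteq N$, there are at most $8d(d+1)\log(2/\theta)\le U$ cuts.

When all facets pass, $\phi\ge1$ on the boundary of the cube. By homogeneity this is (5). ∎

**Lemma 5** (Reports are certificates). *Let $G_i(y)=\frac1m\sum_j\operatorname{dist}(y,K_j)$. In an on-track iteration, every report satisfies $\|\hat v-A^\top\bar z\|\le\eta/2$, and $G_i\le7\eta+\psi_i$ on $B$.*

*Proof.* Adding (5) for a vector and its negative, and using $N\subseteq2B$, gives $|\bar z|\le2/c$. Thus the noisy report has norm at most $17d^{3/2}$. The compression error and the noise are then each at most $\eta/4$. In particular, $\bar z\in Q_i$.

For $y\in B$, any maximizer $w$ in the definition of $g_j(y)$ has $h_{K_j}(w)\le\langle w,y\rangle\le1$, because $g_j\ge0$. So $w\in N_j$, and
$$g(y)-g(\bar z)\le h_N(y-\bar z).\tag{6}$$
Call record $j$ *clipped* if the convex set $\{w\in B:h_{K_j}(w)\le1\}$ is not contained in $W$. The same argument, applied to $\operatorname{dist}(y,K_j)=\max_{w\in B}[\langle w,y\rangle-h_{K_j}(w)]$, shows that $g_j=\operatorname{dist}(\cdot,K_j)$ on $B$ for unclipped records.

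We bound the fraction of clipped records. Let $V$ be the intersection of the bodies $A'B$ over all ellipsoids $u'+A'B$ used so far, so that $W=B\cap\Lambda V$. Each of these ellipsoids contains $N$, and $0\in N$. Hence $N\subseteq2V$.

If $j$ is clipped, then $N_j$ contains a boundary point of $\Lambda V$. By John's theorem there is a linear map $M$ with $B\subseteq MV\subseteq\sqrt d\,B$. For a standard Gaussian vector $\zeta$, a clipped record therefore has $\mathbb Eh_{MN_j}(\zeta)\ge\Lambda/\sqrt{2\pi}$. All $h_{MN_j}$ are nonnegative, and $\mathbb Eh_{MN}(\zeta)\le2d$. So the clipped fraction is at most $6d/\Lambda=\eta$, and $G_i\le g+2\eta$ on $B$.

After a pass, $q>1/4$, so $\bar z$ is a witness. For $y\in Q_i$, inequality (6) and $N\subseteq2AB$ give
$$g(y)\le2\eta+2\|A^\top(y-\bar z)\|\le5\eta.$$
Thus $G_i\le7\eta$ on $Q_i$, and the claim follows because $G_i$ is $1$-Lipschitz. Without a report, $G_i\le2=\psi_i$. ∎

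**Lemma 6** (Descent). *If iteration $t$ is on track, so is iteration $t+1$. During a fallback, $\|\hat z\|\le1/4$ at every step.*

*Proof.* Let $S^t=(S-x^t)/r_t$. We need $\operatorname{dist}(\hat z,S^t)\le1/40$. Without a fallback, Lemmas 1 and 5 give $\operatorname{dist}(\hat z,S^t)\le8\kappa\eta=1/40$.

A fallback step applies the average $\bar P$ of all $nm$ projections and adds noise of norm at most $\eta/4$. For $y\in S^t$, the projection inequality and Lemma 1 give
$$\|\bar Pz-y\|^2\le\|z-y\|^2-\kappa^{-1}\operatorname{dist}^2(z,S^t).$$
So $\bar P$ shrinks the distance to $S^t$ by a factor of at most $1-1/(2\kappa)$, and it does not increase the distance to any point of $S^t$. The noise norms sum to at most $6\kappa\eta/4<0.005$.

The fallback starts within $0.1$ of $S^t$. Hence $\|\hat z\|\le0.205$ throughout, and finally $\operatorname{dist}(\hat z,S^t)\le0.1e^{-5/2}+0.005<1/40$. ∎

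## C Main Theorem

By Lemma 6, all iterations are on track. For $t\le T-1-\ell$, put $z^\circ=(x^{t+\ell}-x^t)/r_t$. Then $\|z^\circ\|\le2/3$. If iteration $t$ uses a fallback, then $\|z^\circ\|\le1/4+1/6<1/2$.

Call such an iteration $t$ *calm* for a client if the client makes no cut in iterations $t+1,\dots,t+\ell$.

**Lemma 7** (The future iterate is a witness). *In a calm iteration, $z^\circ$ is a $1$-witness. If the client is not paused, it reports and $\psi_i(z^\circ)=0$.*

*Proof.* The state $(u,A,W)$ after step 2 is the same at iterations $t$ and $t+\ell$, and $K_j^t=z^\circ+\theta K_j^{t+\ell}$. So every $w\in N_j^{t+\ell}$ lies in $W$ and has $h_{K_j^t}(w)\le\langle w,z^\circ\rangle+\theta$. At iteration $t$ this gives
$$g_j(y)\ge h_{N_j^{t+\ell}}(y-z^\circ)-\theta.$$
Average over $j$ and apply (5) at iteration $t+\ell$. For $y\in B$,
$$g(y)\ge h_{N^{t+\ell}}(y-z^\circ)-\theta\|y-z^\circ\|-\theta\ge\langle u,y-z^\circ\rangle+c|y-z^\circ|-\tfrac83\theta.$$
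Iteration $t+\ell$ is on track, so $g(z^\circ)\le\theta/10\le\eta$. Since $\frac83+\frac1{10}<3$, the point $z^\circ$ is a $1$-witness.

Hence $q=1$ and the test passes. By (3), $\|A^\top(z^\circ-\bar z)\|\le24d^{3/2}\theta\le\eta/2$. Lemma 5 now gives $z^\circ\in Q_i$. ∎

*Proof of Theorem 1.* Privacy is Lemma 3. The communication bounds follow from step 3 and the stopping rule.

**All operations are accurate with probability $1-p$.** Suppose all earlier operations were accurate. A test is then inaccurate with probability at most $e^{-\beta/4}\le e^{-\ell}$. A noise vector is inaccurate with probability at most $e^{-\ell}$, since $\sigma(\sqrt d+\sqrt{2\ell})\le\eta/4$.

For a draw, $\phi$ is $(1/c)$-Lipschitz by Lemma 4. Shrinking $F$ toward a minimizer by the factor $c/(2\sqrt d)$ gives a set on which $\phi\le\min_F\phi+1$. So the draw is inaccurate with probability at most $(16d^{3/2})^de^{-\beta}\le e^{-\ell}$.

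Up to the first inaccurate operation, there are $O\big(n(d(T+U)+\kappa T)\big)$ operations. A union bound proves the claim for large $C_0$.

**The stopping rule is then never triggered.** Failures in step 3 are at least $\ell$ iterations apart. By Lemma 7, each of them, except at most one among the last $\ell$ iterations, is followed by a cut within $\ell$ iterations. These cuts are distinct. So step 3 has at most $U+1$ failures, and a client has at most $2U+1<3U$ failures in total.

Among the iterations $t\le T-1-\ell$, a client has at most $U\ell$ that are not calm and at most $(U+1)\ell$ that are paused. So $\psi_i(z^\circ)>0$ in at most $3U\ell$ of them.

If such an iteration uses a fallback, then $z^\circ\in\frac12B$, and therefore $\psi(z^\circ)>\eta$. Since $\psi_i\le2$, more than $\eta n/2$ clients have $\psi_i(z^\circ)>0$. Double counting bounds the number of fallbacks by $6U\ell/\eta+\ell\le7U\ell/\eta$.

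**Conclusion.** With probability $1-p$, the runs with and without the stopping rule coincide and stay on track. Then
$$f(x^t)-f_*\le\frac L2\Big(\frac{r_t}{10}\Big)^2=\kappa\Delta_0\,16^{-t}.\qquad∎$$

## D Lower Bound

Notation in this appendix is local. We may assume $\delta=10^{-16}m^{-6}$.

Split the record indices into blocks $1,\dots,M$ of size at most $\lfloor1/\varepsilon\rfloor$, where $M\le\min\{m,\,2m\varepsilon+1\}$. Let block $0$ be empty. Put
$$K=64^M+2,\qquad N=\lceil2K^2/\delta^2\rceil,\qquad\gamma=16\sqrt m\,\delta^{1/4}.$$

Consider the tree of words of length at most $K$ over the alphabet $\{0,\dots,N-1\}^2$. Client $i\in\{1,2\}$ has a *pointer* $\pi_i(v)\in\{0,\dots,N-1\}$ at each inner node $v$. A word $w$ is *$i$-consistent* if the $i$-th coordinate $w_k^i$ of each letter equals $\pi_i(w_{<k})$. Exactly one leaf is consistent for both clients. We call it $z$.

### D.1 Convex sets that encode the tree

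Let $\omega=1/(KN^K)$ and $\tau=\omega/(8N)$. For a leaf $w$, put $\xi_w^i=\sum_kw_k^i\tau^k$. Define
$$\Psi(t)=\omega\sum_{k=1}^K\ \sum_{y\in\{0,\dots,N-1\}^k}\Big(t-\sum_{h\le k}y_h\tau^h-\frac{\tau^k}2\Big)_+.$$
This function is convex, and its right derivative $\Psi'$ lies in $[0,1]$. So $R(t,t')=\Psi(t)-\Psi(t')-\Psi'(t')(t-t')$ satisfies $0\le R(t,t')\le|t-t'|$.

Associate with $w$ a point, an affine function and two convex wedges in $\mathbb R^3$:
$$x_w=\big(\xi_w^1,\ \xi_w^2,\ \Psi(\xi_w^2)-\Psi(\xi_w^1)\big),\qquad l_w(x)=\big\langle(-\Psi'(\xi^1_w),\Psi'(\xi_w^2),-1),\,x-x_w\big\rangle,$$
$$C_w^1=\{x:|x_1-\xi_w^1|+l_w(x)\le0\},\qquad C_w^2=\{x:|x_2-\xi_w^2|-l_w(x)\le0\}.$$

**Lemma 8** (Geometry).

*(a) If the leaves $v,w$ are both $i$-consistent, then $x_v\in C_w^i$.*

*(b) If $v\ne w$, then $\|x_v-x_w\|\ge\tau^K/2$.*

*(c) For all $x$ and $w$, $\max_i\operatorname{dist}(x,C_w^i)\ge\|x-x_w\|/15$.*

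*Proof.* The digits after position $k$ contribute at most $N\tau^{k+1}=\omega\tau^k/8$ to a coordinate. Suppose two digit strings first differ at position $k$. Then a breakpoint of $\Psi$ lies between their values, at distance at least $\tau^k/4$ from each. This proves (b), and it shows that $R\ge\omega\tau^k/4$ for such a pair.

For (a), take $i=1$ and $v\neq w$; the case $i=2$ is symmetric. At the first position $k$ where the leaves differ, their first coordinates agree. So $|\xi_v^1-\xi_w^1|\le\omega\tau^k/8$, while their second coordinates first differ at $k$. Therefore
$$|\xi_v^1-\xi_w^1|+l_w(x_v)=|\xi_v^1-\xi_w^1|+R(\xi_v^1,\xi_w^1)-R(\xi_v^2,\xi_w^2)\le0.$$

For (c), put $y=x-x_w$. Let $t$ be the larger of the two expressions that define the wedges, evaluated at $x$. Then $|y_1|+|y_2|\le2t$ and $|l_w(x)|\le t$. So $|y_3|\le3t$ and $\|y\|\le5t$. Both expressions are $3$-Lipschitz, so one of the distances is at least $t/3$. ∎

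### D.2 Random inputs

Besides its pointers, each client has its own *entry* $(p_v,s_v)\in[0,1]\times\{0,\dots,M\}$ at every nonroot node. The pointers and entries form its *table*.

Given its table, client $i$ privately draws independent bits $X_{jv}\sim\mathrm{Bernoulli}(p_v)$. Record $j$ *holds* an $i$-consistent leaf $w$ if, for every nonempty prefix $v$ of $w$, we have $X_{jv}=1$ and $j$ is not in block $s_v$. Its loss is
$$f_{ij}(x)=\tfrac12\operatorname{dist}^2\Big(x,\bigcap_{w\text{ held by }j}C_w^i\Big).$$
The intersection is $\mathbb R^3$ if no leaf is held, and it is always nonempty by Lemma 8(a). So the loss is convex and $1$-smooth. Only finitely many datasets arise.

Suppose all records hold $z$. Then $x_z$ minimizes every loss, and $f(x)\ge\|x-x_z\|^2/900$ by Lemma 8(c). Convexity gives $f(x)\le\|\nabla f(x)\|\,\|x-x_z\|$, so $f\le900\|\nabla f\|^2$. Also $f(0)\le\frac12\|x_z\|^2\le1$. These datasets form the family in Theorem 2.

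Draw all pointers and all components of the entries independently, as follows.

- Pointers are uniform.
- Each $p_v$ is $0$, is $1$, or is uniform on $[0,1]$, with probability $1/3$ each.
- Each $s_v$ is $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,M\}$.

A *plan* is a sequence $\mathbf s\in\{0,\dots,M\}^K$. For $b\in\{1,\dots,K,\infty\}$, the *input* $(\mathbf s,b)$ is the table with its entries on the path to $z$ overwritten. The entry at $z_{\le k}$ becomes $(1,s_k)$ for $k\neq b$, and $(0,s_k)$ for $k=b$. When $b$ is finite, no record holds a leaf below $z_{\le b}$. The law of the dataset then does not depend on the pointers at or below this node, or on the entries strictly below it.

Fix a private protocol. Each message depends only on the sender's data, its randomness and the earlier messages. So the transcript density is a product of two factors, each depending on one client's dataset. This is the rectangle property; see Bar-Yossef et al. (2004). Averaging over the private bits preserves the product form.

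Let $P_{\mathbf s,b}$ be the transcript density, given the tables, when both clients have input $(\mathbf s,b)$. Unless stated otherwise, $\mathbb E$ is over the tables.

### D.3 A private protocol cannot look ahead

**Lemma 9** (Hidden child). *Let $s_{a+1}=0$ and $b\ge a+2$, and give one client the input $(\mathbf s,a)$. Switching the other client from $(\mathbf s,b)$ to $(\mathbf s,a+1)$ changes the transcript density by at most $30m\sqrt\delta$ in expected $L_1$ norm.*

*Proof.* Let $i$ be the client that is switched, and let $y=z_{\le a}$. Condition on $y$, on the pointers of client $i$, and on both tables outside the subtree of $y$. This fixes the law of the other client's dataset. The continuation of $z$ below $y$ is a uniform path in the $N$-ary tree of $i$-consistent words, independent of the original entries.

The $L_1$ distance lies in $[0,2]$. It is a function of the overwritten table of client $i$ and of the child $z_{\le a+1}$.

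*Step 1: remove the deep overwrites.* Among $N$ independent entries, overwrite a uniformly random one by a fixed value that has probability $\nu\ge1/(6M)$. The likelihood ratio of the resulting vector is the number of occurrences of this value divided by $N\nu$. Its variance is at most $6M/N$, so the law changes by at most $\frac12\sqrt{6M/N}$ in total variation.

Apply this to the consistent children of $z_{<k}$, for $k=K,K-1,\dots,a+2$ in this order. All overwrites at these depths are removed, and the expected distance changes by at most $K\sqrt{6M/N}\le2m\sqrt\delta$.

*Step 2: fingerprinting.* This step follows the method of Bun et al. (2014). Fix any table of client $i$ and let $P$ be the transcript density. For each of the $N$ consistent children $v$ of $y$, put $e_v=\|\partial P/\partial p_v\|_1$, and let $\chi_v$ be the sign of this derivative. The derivative is a sum of $m$ differences of densities, so $e_v\le2m$. Differentiating the Bernoulli weights gives
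$$\sum_vp_v(1-p_v)e_v=\sum_{j=1}^m\mathbb E_{X,\Pi}\sum_v(X_{jv}-p_v)\chi_v(\Pi).$$

For fixed $j$, run the protocol with an independent copy of the bits $(X_{jv})_v$. This changes one record. In that run, the inner sum has expected absolute value at most $\sqrt N/2$, and it is always bounded by $N$. Privacy therefore gives
$$\sum_vp_v(1-p_v)e_v\le m\big(e^\varepsilon\sqrt N/2+\delta N\big)\le2m\delta N.\tag{7}$$

Let $\bar e(t)$ be the mean of $e_v$ for a uniformly random child $v$ whose entry is set to $(t,0)$, with all other entries below $y$ random. After Step 1, the expected distance is at most $\int_0^1\bar e(t)\,dt$.

With probability $1/6$, a random entry is $(t,0)$ with $t$ uniform. So (7) yields $\int_0^1t(1-t)\bar e(t)\,dt\le12m\delta$. Splitting the integral at $\sqrt\delta$ and $1-\sqrt\delta$ gives
$$\int_0^1\bar e(t)\,dt\le4m\sqrt\delta+24m\sqrt\delta.$$
Adding the error of Step 1 completes the proof. ∎

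**Lemma 10** (No look-ahead). *Let the plans $\mathbf s,\mathbf s'$ agree in their first $a+1$ positions, with $s_{a+1}=0$, and let $b,b'\ge a+2$. Then*
$$\mathbb E\int\min\big\{P_{\mathbf s,a},\,|P_{\mathbf s,b}-P_{\mathbf s',b'}|\big\}\le\gamma.$$

*Proof.* Write the three densities in product form as $F_0G_0$, $FG$ and $F'G'$. The inputs $(\mathbf s,a+1)$ and $(\mathbf s',a+1)$ generate the same dataset law, and so do $(\mathbf s,a)$ and $(\mathbf s',a)$. By Lemma 9 and the triangle inequality, both $\mathbb E\int|F-F'|G_0$ and $\mathbb E\int F_0|G-G'|$ are at most $60m\sqrt\delta$.

Now $|FG-F'G'|\le|F-F'|G+F'|G-G'|$. A minimum is at most the geometric mean, and $F_0G$ is itself a transcript density. So Cauchy–Schwarz gives
$$\int\min\{F_0G_0,\,|F-F'|G\}\le\int\sqrt{|F-F'|G_0\cdot F_0G}\le\Big(\int|F-F'|G_0\Big)^{1/2}.$$
The second term is treated in the same way. By Jensen's inequality, the expected sum is at most $2(60m\sqrt\delta)^{1/2}\le\gamma$. ∎

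### D.4 Removing the blocks one at a time

Define the overlap
$$\mathrm{Ov}(\mathbf s,b)=\mathbb E\int\min\{P_{\mathbf s,\infty},P_{\mathbf s,b}\}.$$
It takes the role that the probability of halting before time $b$ has in Cohen et al. (2024).

**Lemma 11** (One block). *Let $\mathbf s$ vanish after position $a$, and let $b\ge a+2$. Obtain $\mathbf s'$ by writing a block number at position $a+2$. Then*
$$\mathrm{Ov}(\mathbf s',a+2)\ge\mathrm{Ov}(\mathbf s,a)-3\gamma,\qquad \mathrm{Ov}(\mathbf s',b)\le8\,\mathrm{Ov}(\mathbf s,b)-7\,\mathrm{Ov}(\mathbf s,a)+29\gamma.$$

*Proof.* Abbreviate $P_k=P_{\mathbf s,k}$ and $P'_k=P_{\mathbf s',k}$, and omit the index $\infty$. Put
$$\Delta=|P_b-P|+|P'-P|+|P'_{a+2}-P|,\qquad H=\min\{P_a,\Delta\}.$$
Lemma 10 gives $\mathbb E\int H\le3\gamma$.

For the same private bits, the two plans give datasets that differ in at most one block per client. By group privacy and $e^2<8$, the function $H'=(P'-8P)_++(P_b'-8P_b)_+$ has integral at most $32m\delta\le2\gamma$.

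We claim that, pointwise,
$$\min\{P',P'_{a+2}\}\ge\min\{P,P_a\}-H,$$
$$\min\{P',P_b'\}\le8\min\{P,P_b\}-7\min\{P,P_a\}+9H+H'.$$
If $H=P_a$, the first is trivial, and the second follows from $\min\{P',P'_b\}\le8\min\{P,P_b\}+H'$. If $H=\Delta$, the left side of the first is at least $P-\Delta$. In the second, the left side is then at most $P+\Delta$, and the right side is at least $8(P-\Delta)-7P+9\Delta=P+\Delta$. Integrating proves the lemma. ∎

*Proof of Theorem 2.* Suppose that on every instance of the family the error is below $\tau^{2K}/14400$ with probability at least $2/3$. Under the input $(\mathbf 0,\infty)$, all records hold $z$. So $\|\hat x-x_z\|<\tau^K/4$ with probability at least $2/3$.

Under $(\mathbf 0,K-1)$, the last letter of $z$ is uniform and independent of the transcript and the earlier letters. By Lemma 8(b), the same event then has probability at most $N^{-2}$. Hence
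$$\mathrm{Ov}(\mathbf 0,K-1)\le\tfrac13+N^{-2}.\tag{8}$$

Choose $\zeta\in(0,1)$ with $1+\zeta+\dots+\zeta^{15}=8$. Then $\zeta^{16}=8\zeta-7$ and $\zeta^{16}\le1/2$. For a plan that vanishes after position $a$, define
$$\Phi(\mathbf s,a,b)=\mathrm{Ov}(\mathbf s,b)-\zeta^{16}\,\mathrm{Ov}(\mathbf s,a).$$

Suppose $b-a\ge64$. Choose integers $a=a_0<\dots<a_{16}=b$ with gaps at least $\lfloor(b-a)/16\rfloor$. Telescoping gives
$$\Phi(\mathbf s,a,b)=\sum_{h=1}^{16}\zeta^{16-h}\big[\mathrm{Ov}(\mathbf s,a_h)-\zeta\,\mathrm{Ov}(\mathbf s,a_{h-1})\big].$$
The weights sum to $8$, so some bracket is at most $\Phi(\mathbf s,a,b)/8$. For this $h$, write an unused block number at position $a_{h-1}+2$. By Lemma 11, the new plan $\mathbf s'$ satisfies
$$\Phi(\mathbf s',a_{h-1}+2,a_h)\le8\big[\mathrm{Ov}(\mathbf s,a_h)-\zeta\,\mathrm{Ov}(\mathbf s,a_{h-1})\big]+32\gamma\le\Phi(\mathbf s,a,b)+32\gamma.$$
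The new interval has length at least $(b-a)/16-3\ge(b-a)/64$, and $\mathbf s'$ vanishes after its left end.

Start from $(\mathbf 0,1,K-1)$, whose interval has length $64^M$, and repeat this step $M$ times. In the final triple $(\mathbf s,a,b)$, every block occurs in the plan at a position at most $a$. No record then holds a leaf below $z_{\le a}$, so both overlaps equal $1$. Together with (8), this gives
$$\tfrac12\le1-\zeta^{16}\le\tfrac13+N^{-2}+32M\gamma\le\tfrac13+N^{-2}+0.0512,$$
a contradiction.

Finally,
$$\log\frac{14400}{\tau^{2K}}=O(K^2\log N)=O\big(K^3\log(2m)\big)\le e^{C(1+m\varepsilon)}\log(2m),$$
which is the stated bound. ∎
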